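# Inscribed Ellipsoids and Linesearch Algorithms for Ky Fan Inequalities and Fixed Point Problems: Strong Convergence and Width-Dependent Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** We seek a point of a Hilbert space that solves a pseudomonotone Ky Fan inequality and is fixed by a strict pseudocontraction. For jointly weakly continuous bifunctions, Vuong, Strodiot, and Nguyen proved that a hybrid linesearch algorithm converges strongly to the nearest such point, provided one exists. We replace the hybrid projection by a regularized inscribed ellipsoid problem. Under their assumptions, the new algorithm converges strongly to the same point. In addition, its cost adapts to the Kolmogorov widths of the set of subgradients, which need not be known. Suppose that these widths are $O(j^{-s})$ and that the linesearch gives cuts of depth at least $\delta$ until the required accuracy is reached. Then $O(\delta^{-2/(2s+1)})$ linesearches suffice, instead of the usual $O(\delta^{-2})$, and no deterministic method has a better worst-case order in $\delta$. Under a Lipschitz-type condition, a gap $\varepsilon$ is reached after $O(\varepsilon^{-4/(2s+1)})$ linesearches, and after polylogarithmically many if the widths decay geometrically. These bounds concern the calls to the bifunction; the auxiliary convex programs are larger than in the hybrid method.

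**Keywords** Ky Fan's inequality · Fixed-point problem · Hybrid projection method · Linesearch · Inscribed ellipsoids · Kolmogorov widths · Oracle complexity

## 1 Introduction

The Ky Fan inequality, also known as the equilibrium problem, contains convex minimization, saddle point problems, and variational inequalities. When a model has further constraints described by an operator, one looks for a solution of the inequality that is also a fixed point of that operator. For this problem, Vuong, Strodiot, and Nguyen [1] combined the linesearch of [2] with the hybrid projection method [3, 4]. Their main result [1, Theorem 4.1] gives strong convergence to the common solution nearest to the starting point. It assumes that the bifunction is pseudomonotone and jointly weakly continuous, needs no Lipschitz-type condition, and gives no rate.

Much of the later work weakens the assumptions. Pseudomonotonicity is replaced by the existence of a dual solution in [5, 6], and joint weak continuity is avoided in [7]. The complexity bounds that we know for generalized monotone problems are of two kinds. Those valid in Hilbert spaces come from a square-summability argument, which gives $O(\varepsilon^{-2})$ iterations for Lipschitz variational inequalities [8]. Cutting-plane methods give bounds polynomial in $\ln(1/\varepsilon)$, but these depend on the dimension [9, 10].

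Our starting point is that weak continuity is a compactness property, and that compactness can be turned into speed. This is familiar for conjugate gradients [11] and for greedy approximation [12, 13]. Similarly, mirror descent can be fitted to a set of subgradients that is known in advance [14]. We are not aware of such a result for pseudomonotone problems. We construct an algorithm that retains the conclusion of [1, Theorem 4.1] and whose number of linesearches is controlled by the Kolmogorov widths of the unknown set of subgradients. The fixed-point mapping need not have any compactness property.

The construction uses several earlier ideas. We keep all the cuts, as in the shrinking projection method [15]. The progress estimate is a Hilbert space version of the volume inequality behind the method of inscribed ellipsoids [16, 17]. The volume is replaced by a Gaussian relative entropy, so that our subproblem has the form used in confidence-weighted learning [18]. Bounds involving the logarithm of a determinant also occur for the second-order perceptron [19].

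Section 2 contains preliminaries on widths. In Sect. 3, we describe the algorithm and prove its strong convergence. The complexity bounds are established in Sect. 4. In Sect. 5, we apply them to variational inequalities and prove a matching lower bound.

## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, whose closed unit ball is denoted by $B$. Given $f:C\times C\to\mathbb R$ and $S:C\to H$, we set
$$E(f)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\},\qquad \Omega=E(f)\cap \mathrm{Fix}(S).$$
Our aim is to compute the projection $P_\Omega x_0$ of a given point $x_0\in C$. We write
$$R=\operatorname{dist}(x_0,\Omega),\qquad r=\max\{1,2R\}.$$
The algorithms do not use these two numbers.

At a point $x\notin E(f)$, the linesearch methods of [1, 2] find $z\in C$ with $f(z,x)>0$ and a subgradient $g$ of $f(z,\cdot)$ at $x$. By pseudomonotonicity,
$$\langle g,x-q\rangle\ge f(z,x)-f(z,q)\ge f(z,x)\qquad\forall q\in E(f). \tag{1}$$
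If $f(z,x)\ge\delta$ and $\|g\|\le M$, this cut lies at distance at least $\delta/M$ from $x$. The squared steps of a hybrid projection method have a sum of at most $R^2$. Hence a hybrid method that imposes these cuts meets at most $(MR/\delta)^2$ of them. This is the count that we shall improve.

The Kolmogorov widths of a nonempty bounded set $K\subset H$ are
$$d_j=d_j(K)=\inf_{\dim E\le j}\ \sup_{g\in K}\operatorname{dist}(g,E),\qquad j=0,1,\dots,$$
where $E$ runs over linear subspaces. Thus $d_0=\sup_{g\in K}\|g\|$, and $d_j\to0$ if and only if $K$ is relatively compact. For $t>0$, we define
$$\Lambda_K(t)=\inf_{j\ge0}\left\{\sum_{l=1}^{j}\ln\Big(1+\frac{d_{\lfloor l/2\rfloor}^2}{l\,t^2}\Big)+\frac{d_j^2}{t^2}\right\}.$$
This function is nonincreasing. We denote by $g\otimes g$ the operator $v\mapsto\langle g,v\rangle g$. Determinants are taken only of finite-rank perturbations of the identity. The comparison of determinants with widths in the next proposition is in the spirit of [12].

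**Proposition 2.1** *Let $K\subset H$ be nonempty and bounded, and let $t>0$.*

(i) *If $g_1,\dots,g_n\in K$ and $N\ge\max\{n,1\}$, then*
$$\ln\det\Big(I+\frac5{Nt^2}\sum_{i=1}^n g_i\otimes g_i\Big)\le10\,\Lambda_K(t).$$

(ii) *$\Lambda_K(t)\le d_0^2/t^2$. If $K$ is relatively compact, then $t^2\Lambda_K(t)\to0$ as $t\to0$.*

(iii) *If $d_j\le A(j+1)^{-s}$ for all $j$, where $s>0$, then $\Lambda_K(t)\le c_s(A/t)^{2/(2s+1)}$, with $c_s$ depending only on $s$.*

(iv) *If $d_j\le t$, then $\Lambda_K(t)\le1+j\ln(1+d_0^2/t^2)$.*

*Proof* (i) Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\sum_i g_i\otimes g_i$, completed by zeros. If $\dim E\le j$, then $\sum_i\|P_Eg_i\|^2\le\mu_1+\dots+\mu_j$. Subtracting this from the trace and optimizing over $E$, we get
$$\sum_{l>j}\mu_l\le Nd_j^2 .$$
The choice $j=\lfloor l/2\rfloor$ gives $\mu_l\le2Nd_{\lfloor l/2\rfloor}^2/l$. We must bound $\sum_l\ln(1+5\mu_l/(Nt^2))$. Fix $j$. For $l\le j$, use the bound on $\mu_l$ and the inequality $\ln(1+10u)\le10\ln(1+u)$. The remaining terms have a sum of at most $5d_j^2/t^2$.

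(ii) For the first claim, take $j=0$. For the second, observe that $\limsup_{t\to0}t^2\Lambda_K(t)\le d_j^2$ for every $j$.

(iii) Put $b=(4^sA^2/t^2)^{1/(2s+1)}$. Using $d_{\lfloor l/2\rfloor}\le A(l/2)^{-s}$ and letting $j\to\infty$, we obtain
$$\Lambda_K(t)\le\sum_{l\ge1}\ln\big(1+(b/l)^{2s+1}\big)\le b\int_0^\infty\ln(1+u^{-2s-1})\,du .$$
The integral is finite.

(iv) This follows directly from the definition. □

The next proposition links widths with the continuity assumption of [1]. As in that paper, weak continuity is understood sequentially.

**Proposition 2.2** *Let $\Delta$ be a convex set containing $C+\rho B$ for some $\rho>0$. Let $f$ be jointly weakly continuous on $\Delta\times\Delta$, and let $X\subset C$ be bounded. Then the subgradients of $f(z,\cdot):\Delta\to\mathbb R$ at $x$, for $z,x\in X$, form a relatively compact set.*

*Proof* Let $g_n$ be such a subgradient at $(z_n,x_n)$. We may assume that $\{z_n\}$ and $\{x_n\}$ converge weakly. If $h_n\rightharpoonup0$ and $\|h_n\|\le\rho$, then
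$$\langle g_n,h_n\rangle\le f(z_n,x_n+h_n)-f(z_n,x_n)\to0 .$$
If $\|g_n\|\to\infty$ along a subsequence, the choice $h_n=g_n/\|g_n\|^2$ gives a contradiction. So we may assume that $g_n\rightharpoonup g$. The choice $h_n=t(g_n-g)$, with $t>0$ small, then gives $\|g_n-g\|\to0$. □

## 3 A Linesearch Algorithm with Inscribed Ellipsoids

From now on, we make the following assumptions.

(H1) $f(x,x)=0$ for all $x\in C$, and $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.

(H2) For all $z,x\in C$, the function $f(z,\cdot)$ is convex, and a vector $g(z,x)\in H$ is available such that $f(z,y)\ge f(z,x)+\langle g(z,x),y-x\rangle$ for all $y\in C$.

(H3) $f$ is uniformly continuous on bounded subsets of $C\times C$, and $f(\cdot,y)$ is weakly sequentially upper semicontinuous for every $y\in C$.

(H4) $S$ is a $\xi$-strict pseudocontraction for some $\xi\in[0,1[$, and $\Omega\neq\emptyset$.

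**Remark 3.1** These assumptions follow from those of Theorem 4.1 in [1], and also from those of Theorem 3.1 there. Only uniform continuity needs comment. Two bounded sequences in $C\times C$ whose difference tends to zero have a common weak limit along a subsequence. By joint weak continuity, the difference of the values of $f$ tends to zero along it.

With $U=I-S$ and $\kappa=(1-\xi)/2$, the condition on $S$ is equivalent to
$$\langle Ux-Uy,x-y\rangle\ge\kappa\|Ux-Uy\|^2\qquad\forall x,y\in C. \tag{2}$$
It follows from (2) that $x_n\rightharpoonup y$ and $Ux_n\to0$ imply $Uy=0$. It also follows that $\mathrm{Fix}(S)$ is the set of $q\in C$ such that $\langle Ux,x-q\rangle\ge\kappa\|Ux\|^2$ for all $x\in C$. In particular, $\mathrm{Fix}(S)$ is closed and convex.

We measure the accuracy in the Ky Fan inequality by the gap
$$\Gamma(x)=-\min\{f(x,y):y\in C,\ \|y-x\|\le1\}\ge0. \tag{3}$$
The minimum is attained by weak compactness. By convexity,
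$$f(x,y)\ge-\Gamma(x)\max\{1,\|y-x\|\}\qquad\forall y\in C. \tag{4}$$
Thus $\Gamma(x)=0$ if and only if $x\in E(f)$.

When $\Gamma(x)>0$, we use the following variant of the linesearch of [1, 2]. Take a minimizer $y$ in (3), and find the largest $\rho\in\{1,\frac12,\frac14,\dots\}$ such that
$$f(z,x)\ge\tfrac12\rho\,\Gamma(x),\qquad\text{where } z=x+\rho(y-x). \tag{5}$$
Some of our estimates use the additional condition

(L) There is $c\ge0$ such that $f(x,y)+f(y,x)\ge-c\|x-y\|^2$ for all $x,y\in C$.

The Lipschitz-type condition (A5) of [1] implies (L) with $c=c_1+c_2$. The bifunctions of minimization and saddle point problems satisfy (L) with $c=0$.

**Proposition 3.1** *Let $X\subset C$ be bounded and let $\varepsilon>0$. There is $\bar\rho\in\,]0,1]$ such that, for every $x\in X$ with $\Gamma(x)>\varepsilon$, the linesearch terminates with $f(z,x)\ge\bar\rho\varepsilon/4$. Under* (L), *one can take $\bar\rho=\min\{1,\varepsilon/(2c)\}$, with $\bar\rho=1$ if $c=0$.*

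*Proof* It suffices to show that (5) holds for all $\rho\le\bar\rho$, because the accepted step then exceeds $\bar\rho/2$.

By (H3), we can choose $\bar\rho$ so that $|f(z,v)-f(x,v)|\le\varepsilon/4$ whenever $x,z,v\in C\cap(X+B)$ and $\|z-x\|\le\bar\rho$. Since $0=f(z,z)\le(1-\rho)f(z,x)+\rho f(z,y)$, we have, for $\rho\le\bar\rho$,
$$f(z,x)\ge\rho\,[f(z,x)-f(z,y)]\ge\rho\,[\Gamma(x)-\varepsilon/2]\ge\tfrac12\rho\,\Gamma(x).$$
Under (L), use instead $f(z,x)\ge-f(x,z)-c\rho^2\ge\rho\Gamma(x)-c\rho^2$. □

Let $L(z)=\{q\in C:f(z,q)\le0\}$. By (H1) and Proposition 3.1, $E(f)=\bigcap_{z\in C}L(z)$. Hence $\Omega$ is closed and convex.

We call $\delta>0$ a *depth for $\varepsilon$* if the linesearch gives $f(z,x)\ge\delta$ at every $x\in C\cap(x_0+2rB)$ with $\Gamma(x)>\varepsilon$. By Proposition 3.1, every $\varepsilon>0$ has a depth.

We now describe the subproblem that replaces the hybrid projection. Let $\mathcal P$ be the set of self-adjoint positive definite operators $P$ such that $P-I$ has finite rank. For $P\in\mathcal P$ and $a,u\in H$, put
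$$D(P)=\operatorname{tr}(P-I)-\ln\det P\ge0,\qquad\|a\|_P=\langle a,Pa\rangle^{1/2},$$
$$\Pi(a,u)=\{q\in H:\langle a,u-q\rangle\ge1\}.$$
Let $\sigma>0$, let $\mathcal A$ be a finite list of pairs $(a_i,u_i)$, and let $Q$ be a nonempty closed convex set contained in every $\Pi(a_i,u_i)$. We consider the program
$$\begin{cases}\text{minimize}&\Phi(x,P)=\|x-x_0\|^2+\sigma^2D(P)\\ \text{subject to}&x\in Q,\quad P\in\mathcal P,\quad \sigma\|a_i\|_P\le\langle a_i,u_i-x\rangle\ \text{ for all } i.\end{cases} \tag{6}$$
The last constraints say that the ellipsoid $x+\sigma P^{1/2}B$ lies in the half-spaces $\{q:\langle a_i,u_i-q\rangle\ge0\}$. Only its center is required to lie in $Q$. When $\mathcal A$ is empty, the solution is $(P_Qx_0,I)$.

**Proposition 3.2** *Program* (6) *has a solution, and its value $V$ satisfies*
$$V\le\operatorname{dist}(x_0,Q)^2+\sigma^2\ln\det\Big(I+\sigma^2\sum_ia_i\otimes a_i\Big). \tag{7}$$

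*Proof* Let $\bar P=(I+\sigma^2\sum_ia_i\otimes a_i)^{-1}$. Since $\bar P\le(I+\sigma^2a_i\otimes a_i)^{-1}$, we have $\sigma\|a_i\|_{\bar P}\le1$. So $(P_Qx_0,\bar P)$ is feasible, and (7) follows from $\operatorname{tr}(\bar P-I)\le0$.

Let $E$ be the span of the $a_i$. Replace $P$ by the operator equal to the compression of $P$ on $E$ and to the identity on $E^\perp$. This leaves the constraints unchanged, and it does not increase $D$. Indeed, extend an orthonormal eigenbasis of the compression to an orthonormal basis $\{e_j\}$ of $E+\operatorname{ran}(P-I)$. Hadamard's inequality gives $D(P)\ge\sum_j\chi(\langle e_j,Pe_j\rangle)$, where $\chi(t)=t-1-\ln t\ge0$.

We may therefore use the positive definite matrix $T=P^{1/2}|_E$ as the variable. The constraints $\sigma\|Ta_i\|\le\langle a_i,u_i-x\rangle$ are closed and convex, and
$$D(P)=\operatorname{tr}T^2-\dim E-2\ln\det T.$$
Extended by $+\infty$, the objective is lower semicontinuous and strongly convex in $(x,T)$. Hence the minimum is attained. □

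Thus (6) is a convex program whose matrix variable has order at most the length of $\mathcal A$. Solving it requires no evaluation of $f$ or $S$. The next proposition is the key estimate: a cut through the center increases the value by a fixed amount, whatever its direction.

**Proposition 3.3** *Let $(x,P)$ solve* (6), *with value $V$. Let $(x',P')$ be feasible, and put $V'=\Phi(x',P')$. Then*

(i) *$V'\ge V+\frac12\|x-x'\|^2$;*

(ii) *if $\sigma\|a\|_{P'}\le\langle a,x-x'\rangle$ for some $a\ne0$, then $V'\ge V+\sigma^2/5$.*

*Proof* Put $\bar x=(x+x')/2\in Q$ and $h=(x-x')/(2\sigma)$, so that
$$\|\bar x-x_0\|^2=\tfrac12\|x-x_0\|^2+\tfrac12\|x'-x_0\|^2-\sigma^2\|h\|^2. \tag{8}$$
We work in a finite-dimensional subspace containing $h$, the $a_i$, the ranges of $P-I$ and $P'-I$, and, for (ii), the vector $a$. Operators on this subspace are extended by the identity.

By simultaneous diagonalization, $P=XX^*$ and $P'=X\operatorname{diag}(\nu_j^2)X^*$, with $X$ invertible and $\nu_j>0$. Let $Y=X\operatorname{diag}(\nu_j)X^*$. Then
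$$Y\le\tfrac12(P+P'),\qquad\det Y=\sqrt{\det P\det P'},\qquad\|v\|_Y^2\le\|v\|_P\|v\|_{P'}, \tag{9}$$
the last relation being the Cauchy–Schwarz inequality. Consider the operators
$$P_1=\tfrac14(P+P'+2Y),\qquad P_2=Y+h\otimes h .$$

Both $(\bar x,P_1)$ and $(\bar x,P_2)$ are feasible. To see this, let $s_i=\langle a_i,u_i-x\rangle/\sigma$ and $s_i'=\langle a_i,u_i-x'\rangle/\sigma$. Then $\|a_i\|_P\le s_i$, $\|a_i\|_{P'}\le s_i'$, and $\langle a_i,h\rangle=(s_i'-s_i)/2$. By (9),
$$\|a_i\|_{P_1}^2\le\Big(\frac{s_i+s_i'}2\Big)^2,\qquad\|a_i\|_{P_2}^2\le s_is_i'+\Big(\frac{s_i'-s_i}2\Big)^2=\Big(\frac{s_i+s_i'}2\Big)^2 .$$

We have $P_1\le(P+P')/2$ and $\det P_1=\det Y\prod_j(1+\nu_j)^2/(4\nu_j)$. So (8), (9), and the inequality $V\le\Phi(\bar x,P_1)$ give
$$\frac{V'-V}2\ge\sigma^2\|h\|^2+\sigma^2\sum_j\ln\frac{(1+\nu_j)^2}{4\nu_j}. \tag{10}$$
All the logarithms are nonnegative, which proves (i).

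Next, $\det P_2=(1+\langle h,Y^{-1}h\rangle)\det Y$. The operator $h\otimes h$ adds $\|h\|^2$ to the trace, and this is exactly compensated by the last term of (8). Hence $V\le\Phi(\bar x,P_2)$ gives
$$\frac{V'-V}2\ge\sigma^2\ln\big(1+\langle h,Y^{-1}h\rangle\big). \tag{11}$$

Let $t=\|a\|_{P'}/\|a\|_P$. If $t\le1/2$, then some $\nu_j\le1/2$, and the corresponding logarithm in (10) is at least $\ln(9/8)$. If $t>1/2$, we use $\langle a,h\rangle\ge\|a\|_{P'}/2$ and (9) to obtain
$$\langle h,Y^{-1}h\rangle\ge\frac{\langle a,h\rangle^2}{\|a\|_Y^2}\ge\frac t4>\frac18,$$
and we apply (11). In both cases, $V'-V\ge2\sigma^2\ln(9/8)>\sigma^2/5$. □

The algorithm is divided into *stages*, each of which produces one iterate $x_k$. A stage consists of *rounds*, during which $\sigma$ is fixed. In a round, $\tau$ is the permitted increase of the value of (6), and $N$ bounds the number of linesearches.

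**Algorithm 1**

**Step 0.** Choose $x_0\in C$ and sequences $\{\varepsilon_k\},\{\eta_k\},\{\theta_k\}\subset\,]0,1]$ converging to zero. Set $Q=C$ and $k=1$.

**Step 1.** (New stage.) Set $\tau=\theta_k$ and $N=1$.

**Step 2.** (New round.) Set $\ell=\operatorname{dist}(x_0,Q)^2$, $\sigma^2=5\tau/N$, and $\mathcal A=\emptyset$.

**Step 3.** Solve (6) to obtain the center $x$ and the value $V$. If $V<\ell+\tau$, go to Step 4. Otherwise, double $\tau$ if $\operatorname{dist}(x_0,Q)^2\ge\ell+\tau/2$, double $N$ if not, and go to Step 2.

**Step 4.** If $\|Ux\|\le\eta_k$, go to Step 5. Otherwise, set $a=Ux/(\kappa\|Ux\|^2)$, replace $Q$ by $Q\cap\Pi(a,x)$, and go to Step 3.

**Step 5.** Solve (3). If $\Gamma(x)\le\varepsilon_k$, set $x_k=x$, increase $k$ by one, and go to Step 1.

**Step 6.** Find $z$ by the linesearch (5), let $g=g(z,x)$, and set
$$a=\begin{cases}g/f(z,x)&\text{if }\|g\|\le1/\varepsilon_k,\\ (x-w)/\|x-w\|^2,\ \text{ where } w=P_{L(z)}x,&\text{otherwise.}\end{cases}$$
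Replace $Q$ by $Q\cap\Pi(a,x)$, append $(a,x)$ to $\mathcal A$, and go to Step 3.

The second case of Step 6 is a safeguard, included because (H2) does not require the subgradients to be bounded. Projections onto the sets $L(z)$ were used in [20].

**Proposition 3.4** *Throughout Algorithm* 1, *$\Omega\subset Q$ and $\tau\le r^2$. Every point $x$ reaching Step* 4 *satisfies $\|x-x_0\|^2\le R^2+\tau\le4r^2$.*

*Proof* Each half-space $\Pi(a,x)$ contains $\Omega$. This follows from (2) in Step 4, and from (1) in the first case of Step 6. In the second case, $w\neq x$ because $f(z,x)>0$, and $\langle x-w,x-q\rangle\ge\|x-w\|^2$ for all $q\in L(z)\supset\Omega$.

Consequently, $\operatorname{dist}(x_0,Q)\le R$. So $\tau$ can be doubled only when $\tau/2\le R^2$, which gives $\tau\le\max\{1,4R^2\}=r^2$. Finally, in Step 4 we have $\|x-x_0\|^2\le V<\ell+\tau\le R^2+\tau$. □

Let $n_k$ be the number of executions of Step 5 in stage $k$. It bounds the number of programs (3), of linesearches, and of subgradients used in that stage. We put $J_k=\lfloor\log_2(r^2/\theta_k)\rfloor$.

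**Proposition 3.5** *Let $K'\subset H$ be nonempty and bounded, and let $\delta>0$. Suppose that every vector $a$ appended to $\mathcal A$ in stage $k$ has the form $g/\beta$, with $g\in K'$ and $\beta\ge\delta$. Then the stage is finite, and*
$$n_k\le\sum_{i=0}^{J_k}\Big[2+400\,\Lambda_{K'}\big(2^{i/2}\delta/r\big)\Big]. \tag{12}$$
*The number of cuts made in Step* 4 *during the stage is at most*
$$\Big[1+\log_2\big(1+200\Lambda_{K'}(\delta/r)\big)\Big]\Big[J_k+1+\frac{4r^2}{\kappa^2\eta_k^2}\Big]. \tag{13}$$

*Proof* Consider one round. Its first value is $V=\ell$. The feasible sets of (6) decrease during the round, so Proposition 3.3 applies to any two consecutive solutions.

A cut in Step 4 moves the center by at least $1/\|a\|>\kappa\eta_k$, and hence increases $V$ by at least $\kappa^2\eta_k^2/2$. A cut in Step 6 increases $V$ by at least $\sigma^2/5=\tau/N$. Steps 4–6 are reached only while $V<\ell+\tau$. Therefore the round contains at most $1+2\tau/(\kappa\eta_k)^2$ cuts in Step 4, and at most $N$ executions of Step 5. In particular, $\mathcal A$ has at most $N$ elements.

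Suppose that the round ends by doubling $N$. Then $V-\operatorname{dist}(x_0,Q)^2>\tau/2$. Write $a_i=g_i/\beta_i$ with $g_i\in K'$ and $\beta_i\ge\delta$. By (7) and Proposition 2.1(i) with $t=\delta/\sqrt\tau$,
$$\frac\tau2<\sigma^2\ln\det\Big(I+\frac{\sigma^2}{\delta^2}\sum_ig_i\otimes g_i\Big)\le\frac{50\tau}N\,\Lambda_{K'}(\delta/\sqrt\tau).$$
So $N<100\Lambda_{K'}(\delta/\sqrt\tau)$ before the doubling. Since $\tau$ does not decrease during the stage, at all times
$$N\le1+200\,\Lambda_{K'}(\delta/\sqrt\tau). \tag{14}$$

By Proposition 3.4, the possible values of $\tau$ are $\tau_i=2^{J_k-i}\theta_k\le2^{-i}r^2$, with $0\le i\le J_k$. The rounds with $\tau=\tau_i$ use distinct powers of two as values of $N$. By (14), there are finitely many such rounds, and the sum of their values of $N$ is at most $2+400\Lambda_{K'}(2^{i/2}\delta/r)$. This proves finiteness and (12).

For each $i$, the number of these rounds is at most the first factor in (13). Since $\sum_i\tau_i\le2r^2$, the bound (13) follows. □

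**Theorem 3.1** *Suppose that* (H1)–(H4) *hold, as they do under the assumptions of* [1, Theorem 4.1]. *Then every stage of Algorithm* 1 *is finite,*
$$\Gamma(x_k)\le\varepsilon_k,\qquad\|x_k-Sx_k\|\le\eta_k\qquad\forall k\ge1,$$
*and $\{x_k\}$ converges strongly to $P_\Omega x_0$.*

*Proof* We proceed in three steps.

*Step 1. Every stage is finite.* Fix $k$, and let $\delta$ be a depth for $\varepsilon_k$. In the first case of Step 6, $\|a\|\le1/(\varepsilon_k\delta)$. In the second case, $z\in L(z)$ gives $\|x-w\|\le1$, so that $x,z,w\in x_0+3rB$. Since $f(z,x)-f(z,w)\ge\delta$, uniform continuity bounds $\|x-w\|$ away from zero. Hence the vectors appended in stage $k$ lie in a ball, and Proposition 3.5 applies. The two inequalities of the theorem are the tests of Steps 4 and 5.

*Step 2. $\limsup_k\|x_k-x_0\|\le R$.* Let $\ell_k$ and $\tau^{(k)}$ be the values of $\operatorname{dist}(x_0,Q)^2$ and $\tau$ at the end of stage $k$, with $\ell_0=0$. The sequence $\{\ell_k\}$ is nondecreasing and bounded by $R^2$. The rule for doubling $\tau$ gives
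$$\tau^{(k)}\le\max\{\theta_k,\,4(\ell_k-\ell_{k-1})\}\to0 .$$
The claim now follows from Proposition 3.4.

*Step 3. Strong convergence.* Let $\bar x\in C$ be a weak limit point of $\{x_k\}$. By (4) and (H3), $\bar x\in E(f)$. By (2), $\bar x\in\mathrm{Fix}(S)$. Step 2 gives $\|\bar x-x_0\|\le R$, so $\bar x=P_\Omega x_0$. Hence $x_k\rightharpoonup P_\Omega x_0$ and $\|x_k-x_0\|\to\|P_\Omega x_0-x_0\|$. Together these give strong convergence. □

## 4 Complexity of the Linesearch Algorithms

We now bound the cost of Algorithm 1 in terms of the set of subgradients
$$K=\{g(z,x):z,x\in C\cap(x_0+3rB)\}.$$
This set is relatively compact in the setting of Proposition 2.2. The algorithm uses no information about its widths or about the depths.

**Theorem 4.1** *Suppose that* (H1)–(H4) *hold and that $M=\sup_{g\in K}\|g\|<\infty$. Let $k$ satisfy $M\varepsilon_k\le1$, and let $\delta_k$ be a depth for $\varepsilon_k$. Then*
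$$n_k\le2(J_k+1)+\Theta_K(\delta_k/r),\qquad\text{where }\ \Theta_K(t)=400\sum_{i\ge0}\Lambda_K(2^{i/2}t).$$
*The function $\Theta_K$ depends only on the widths of $K$ and has the following properties.*

(i) *$\Theta_K(t)\le800M^2/t^2$. If $K$ is relatively compact, then $\Theta_K(t)=o(t^{-2})$ as $t\to0$.*

(ii) *If $d_j(K)\le A(j+1)^{-s}$ for all $j$, where $s>0$, then $\Theta_K(t)\le c_s'(A/t)^{2/(2s+1)}$, with $c'_s$ depending only on $s$.*

*Each linesearch of stage $k$ tests at most $1+\log_2(M/\delta_k)$ points. The number of evaluations of $S$ in the stage exceeds $n_k$ by at most the quantity* (13), *with $K'=K$ and $\delta=\delta_k$.*

*Proof* Since $M\varepsilon_k\le1$, the safeguard is not used in stage $k$. So Proposition 3.5 applies with $K'=K$ and $\delta=\delta_k$. This gives the bounds on $n_k$ and on the evaluations of $S$.

By Proposition 2.1(ii), $t^2\Lambda_K(2^{i/2}t)\le2^{-i}M^2$. Summation and dominated convergence give (i). Statement (ii) follows from Proposition 2.1(iii) by summing a geometric series.

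Finally, the accepted step $\rho$ satisfies $\delta_k\le f(z,x)\le\langle g,x-z\rangle\le M\rho$, which bounds the number of trial points. □

For a single prescribed accuracy $\varepsilon\le\min\{1,1/A\}$ with depth $\delta$, take $\varepsilon_1=\varepsilon$ and $\theta_1=1$. In case (ii), we obtain
$$n_1\le c_s'\,(Ar/\delta)^{2/(2s+1)}+4\log_2r+2 . \tag{15}$$
This bound does not depend on the tolerance $\eta_1$ for the fixed-point problem. Under (L), the cost of the whole convergent sequence can be expressed in terms of the gap alone.

**Corollary 4.1** *Suppose that* (H1)–(H4) *and* (L) *hold and that $K$ is bounded. Take $\varepsilon_k=2^{-k}$ and $\theta_k=1/k$. Then $x_k\to P_\Omega x_0$. As $\varepsilon\to0$, the total number of executions of Step* 5 *up to the end of the first stage with $\varepsilon_k\le\varepsilon$ is*

(i) *$O(\varepsilon^{-4/(2s+1)})$ if $d_j(K)=O(j^{-s})$ for some $s>0$;*

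(ii) *$O(\varepsilon^{-2/(2s+1)})$ if, in addition, $c=0$;*

(iii) *$O(\ln^3(1/\varepsilon)\ln\ln(1/\varepsilon))$ if $d_j(K)=O(q^j)$ for some $q\in\,]0,1[$.*

*Proof* The stages with $M\varepsilon_k>1$ contribute a finite amount that is independent of $\varepsilon$. By Proposition 3.1, we can take $\delta_k=\min\{\varepsilon_k/4,\varepsilon_k^2/(8c)\}$, or $\delta_k=\varepsilon_k/4$ if $c=0$. Moreover, $J_k=O(\ln k)$. Summing the bounds of Theorem 4.1(ii) gives (i) and (ii). In case (iii), Proposition 2.1(iv) gives $\Lambda_K(\delta_k/r)=O(k^2)$. Hence $n_k=O(k^2\ln k)$ by (12), and we sum again. □

The exponent in (i) is smaller than the extragradient exponent $2$ as soon as $s>1/2$, and it tends to zero as $s\to\infty$. For slower decay, the extragradient bound can be retained up to a logarithm.

**Remark 4.1** In the setting of Corollary 4.1, suppose that condition (A5) of [1] holds, and fix $0<\lambda<\min\{1/(2c_1),1/(2c_2)\}$. Let $y'$ and $z'$ be the two extragradient points computed from $x$ with step $\lambda$. Put $e=\|x-y'\|$ and $b=1-2\lambda c_1$. By [1, Proposition 3.1],
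$$\langle x-y',y-y'\rangle\le\lambda[f(x,y)-f(x,y')]\qquad\forall y\in C,$$
and $E(f)$ lies in the half-space $\{q:\|z'-q\|^2\le\|x-q\|^2-be^2\}$.

Since $f(x,y')\ge-Me$, the first relation gives $\Gamma(x)\le(M+1/\lambda)e$. The half-space lies at distance at least $\sqrt b\,e$ from $x$. If $Q$ is also intersected with it in Step 6, all the previous proofs remain valid. By Proposition 3.3(i), each execution of Step 6 then increases $V$ by at least a constant times $\varepsilon_k^2$. The argument for (13) gives the additional bound $n_k=O(\varepsilon_k^{-2}\ln(1/\varepsilon_k))$, whatever the widths.

In Algorithm 1, the bound on the evaluations of $S$ has the usual order $\eta_k^{-2}$, up to logarithmic terms. It can be improved when the bounded set
$$K_S=\{x-Sx:x\in C\cap(x_0+2rB)\}$$
also has small widths. Let Algorithm 1a be Algorithm 1 with Step 4 replaced by

**Step 4a.** Proceed as in Step 4, but whenever a cut is made, also append $(a,x)$ to $\mathcal A$.

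**Theorem 4.2** *Under* (H1)–(H4), *the conclusions of Theorem* 3.1 *hold for Algorithm* 1a. *Under the assumptions of Theorem* 4.1, *both $n_k$ and the number of evaluations of $S$ in stage $k$ are at most*
$$2(J_k+1)+\Theta_{K\cup K_S}\big(\min\{\delta_k,\kappa\eta_k^2\}/r\big).$$

*Proof* Each passage through Step 4a now leads either to the end of the stage or to a new element of $\mathcal A$. By Proposition 3.3(ii), a round contains at most $N$ such passages. So the proof of (12) also bounds their total number.

The vectors appended in Step 4a have the form $g/\beta$, with $g\in K_S$ and $\beta\ge\kappa\eta_k^2$. This gives the stated bound. These vectors are bounded during each stage, so the proof of Theorem 3.1 is unchanged. □

Since $d_{2j}(K\cup K_S)\le\max\{d_j(K),d_j(K_S)\}$, a polynomial or geometric decay of both sequences of widths passes to the union.

## 5 The Case of Variational Inequalities

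Let $f(x,y)=\langle F(x),y-x\rangle$, where $F:C\to H$ is pseudomonotone, and write $\mathrm{VI}(F)=E(f)$. We take $g(z,x)=F(z)$. The continuity assumption of [1, Theorem 5.1] is
$$x_n\rightharpoonup x\quad\Longrightarrow\quad F(x_n)\to F(x). \tag{16}$$
It implies (H3). Since $C\cap(x_0+3rB)$ is weakly sequentially compact, it also implies that $K=F(C\cap(x_0+3rB))$ is compact. If $F$ is Lipschitz continuous, then (L) holds. Theorems 3.1 and 4.1 and Corollary 4.1 therefore give the following result.

**Theorem 5.1** *Let $F$ be pseudomonotone and satisfy* (16). *Let $S$ be a $\xi$-strict pseudocontraction with $\mathrm{VI}(F)\cap\mathrm{Fix}(S)\neq\emptyset$. Then the iterates of Algorithm* 1 *converge strongly to the projection of $x_0$ onto this set, and Theorem* 4.1 *applies with a compact set $K$. If $F$ is also Lipschitz continuous, then statements* (i) *and* (iii) *of Corollary* 4.1 *hold, with the parameters chosen there.*

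For example, let $F=T^*\Psi T$, where $T$ is a compact linear operator from $H$ into a Hilbert space on which $\Psi$ is Lipschitz continuous and pseudomonotone. Then $F$ is Lipschitz continuous, is pseudomonotone, and satisfies (16). Moreover, $d_j(K)$ is at most a constant times the $(j+1)$th singular value of $T$. Singular values of order $j^{-2}$ give $O(\varepsilon^{-4/5})$ linesearches, and geometrically decaying singular values give polylogarithmically many. The algorithm does not need to know the factorization.

We finally show that the order in (15) cannot be improved. Take $C=H=\ell^2$, $S=I$, and $x_0=0$, so that $\Gamma(x)=\|F(x)\|$. A *query* at $v$ returns the values of $F$ on the whole ray $\{v-tF(v):t\ge0\}$. It thus provides the function $f(v,\cdot)$ and everything used in Steps 5 and 6. A *deterministic method* chooses each query point $v_j$ as a function of the previous answers. The proof uses a resisting oracle in the sense of [21].

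**Theorem 5.2** *Let $A,s>0$ and let $n\ge1$ be an integer. Put*
$$\varepsilon=\tfrac12A(2n)^{-s},\qquad\delta=\tfrac1{64}A(2n)^{-s-1/2},\qquad\text{so that}\quad n=\tfrac12\Big(\frac A{64\,\delta}\Big)^{2/(2s+1)}.$$
*For every deterministic method, there is a pseudomonotone $F:\ell^2\to\ell^2$ satisfying* (16) *such that*

(i) *$R=1/2$, and $d_j(F(\ell^2))\le A(j+1)^{-s}$ for all $j$;*

(ii) *$\delta$ is a depth for $\varepsilon$;*

(iii) *$\Gamma(v_j)>\varepsilon$ for $j=1,\dots,n$.*

*Proof* Put $m=2n$, $\mu=1/(2\sqrt m)$, and $\alpha=Am^{-s}$. Let $u_i=\pm e_i$ for $1\le i\le m$, where $\{e_i\}$ is the standard basis. The signs will be chosen in Step 3. Define
$$p_i(x)=(\mu+\langle u_i,x\rangle)_+,\qquad G_i(x)=\min\Big\{p_i(x),\ \Big(\mu^2-\sum_{l<i}p_l(x)^2\Big)_+^{1/2}\Big\},$$
and set $G=\sum_iG_iu_i$ and $F=(\alpha/\mu)G$. The mapping $F$ is continuous and depends on finitely many coordinates, so it satisfies (16).

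*Step 1. $F$ is pseudomonotone and satisfies* (i). For $1\le j\le m$ and $b\ge0$, let
$$Z(j,b)=\{x:\ \langle u_i,x\rangle\le-\mu\ \text{ for } i<j,\quad\langle u_j,x\rangle\le b-\mu\}.$$
These closed convex sets are totally ordered by inclusion, and the smallest one is $Z_*=Z(m,0)$.

If $\sum_ip_i(x)^2\le\mu^2$, put $Z_x=Z_*$. Otherwise, let $j$ be the first index with $\sum_{i\le j}p_i(x)^2>\mu^2$, and put $Z_x=Z(j,p_j(x)-G_j(x))$. In both cases,
$$G(x)=x-P_{Z_x}x,\qquad\|G(x)\|=\min\{\mu,\operatorname{dist}(x,Z_*)\}. \tag{17}$$
Hence $\mathrm{VI}(F)=Z_*$ and $R=\mu\sqrt m=1/2$. The range of $F$ lies in the ball of radius $\alpha$ of an $m$-dimensional subspace. This gives (i).

Suppose that $\langle G(x),y-x\rangle\ge0$ and $\langle G(y),x-y\rangle>0$. For a closed convex set $Z$, the function $\frac12\operatorname{dist}(\cdot,Z)^2$ is convex with gradient $I-P_Z$. Therefore
$$\operatorname{dist}(y,Z_x)\ge\|G(x)\|,\qquad\operatorname{dist}(x,Z_y)>\|G(y)\|.$$
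The first inequality and (17) give $\|G(y)\|\ge\|G(x)\|=\operatorname{dist}(x,Z_x)$. The second one then shows that $Z_y$ is a proper subset of $Z_x$. So $Z_x\ne Z_*$, which implies $\|G(x)\|=\mu$ and
$$\mu\le\operatorname{dist}(y,Z_x)\le\operatorname{dist}(y,Z_y)\le\mu .$$
It follows that $P_{Z_y}y=P_{Z_x}y$. Thus $G$ agrees at $x$ and $y$ with the monotone mapping $I-P_{Z_x}$, which contradicts the two assumed inequalities.

*Step 2. Proof of* (ii). Let $\Gamma(x)>\varepsilon=\alpha/2$, that is, $\|G(x)\|>\mu/2$. The trial points of the linesearch are $z=x-tG(x)$, with $t=\rho/\|G(x)\|$. If $\rho\le\mu/4$, then $t\le1/2$. Since $0\le G_i(x)\le p_i(x)$, we have
$$\tfrac12G_i(x)\le p_i(x)-tG_i(x)=p_i(z)\le p_i(x)\qquad\text{for all } i.$$
The definition of $G_i$ now gives $G_i(z)\ge G_i(x)/2$. Hence
$$f(z,x)=\rho\,\frac{\langle F(z),F(x)\rangle}{\|F(x)\|}\ge\tfrac12\rho\,\Gamma(x).$$
So the accepted step exceeds $\mu/8$, and the accepted point satisfies $f(z,x)\ge\alpha\mu/32=\delta$.

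*Step 3. Proof of* (iii). If $\langle u_i,x\rangle\ge0$, then $p_i(x)\ge\mu$. In that case $\|F(x)\|=\alpha$, and $F(x)$ belongs to $\operatorname{span}\{e_1,\dots,e_i\}$ and depends only on the first $i$ signs.

When the method queries $v_j$, choose the signs of $u_{2j-1}$ and $u_{2j}$ so that both vectors have a nonnegative scalar product with $v_j$. Then $\Gamma(v_j)=\alpha>\varepsilon$, and $F(v_j)$ is orthogonal to $u_{2j}$. Every point $x$ of the queried ray therefore satisfies $\langle u_{2j},x\rangle\ge0$. So the whole answer depends only on the signs already chosen, and later choices do not change it. After $n$ queries all the signs are fixed, and the resulting $F$ satisfies (iii). □

## 6 Conclusion

Replacing the hybrid projection by a regularized inscribed ellipsoid problem preserves the strong convergence theorem of [1], and makes the number of linesearches adapt to the widths of the subgradients. For polynomially decaying widths, the resulting order in the depth $\delta$ is optimal among deterministic methods.

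The gain concerns the calls to the data. The algorithms store all their cuts and solve convex programs with a matrix variable, and we have not estimated the arithmetic cost of these programs. We also do not know whether the exponent $4/(2s+1)$ in Corollary 4.1(i) is optimal within the smaller class of Lipschitz continuous problems.
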